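# A Short Induction for Stochastic ℓ₁-regularized Loss Minimization

Claude

*Autonomous unpublished manuscript*

## Abstract

We give a short proof of the convergence guarantee of Shalev-Shwartz and Tewari (2011) for stochastic coordinate descent. It consists of a three-line computation with real numbers and an induction that removes the first step of the algorithm. Changing the last move of the induction improves the bound by a factor tending to two, which is best possible. We also give a short, self-contained proof of the guarantee for their sparse mirror descent algorithm.

**Keywords:** ℓ₁ regularization, coordinate descent, mirror descent, soft thresholding, convergence rates

## 1. Introduction

This paper concerns the problem

$$\min_{\mathbf w\in\mathbb R^d} P(\mathbf w),\qquad P(\mathbf w)=C(\mathbf w)+\lambda\|\mathbf w\|_1,\qquad C(\mathbf w)=\frac1m\sum_{i=1}^m L(\langle\mathbf w,\mathbf x_i\rangle,y_i). \tag{1}$$

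Here $\lambda>0$, each $\mathbf x_i$ lies in $[-1,1]^d$, and the loss $L$ is non-negative and convex in its first argument. We write $\mathbf w^\star$ for a minimizer.

The main theorem of Shalev-Shwartz and Tewari (2011, Theorem 1) assumes that $C$ is $\beta$-smooth along each coordinate. It states that $T$ iterations of stochastic coordinate descent (SCD), started at zero, achieve

$$\mathbb E[P(\mathbf w_T)]-P(\mathbf w^\star)\le\frac{d}{T+1}\left(\frac\beta2\|\mathbf w^\star\|_2^2+P(\mathbf 0)\right). \tag{2}$$

We obtain (2) by proving a bound for every starting point $\mathbf w$ and every comparison point $\mathbf u$. A run of length $T+1$ is one step followed by a run of length $T$, so the stronger statement lends itself to induction. The induction step misses its target by one inequality, and that inequality is the step's own special case $\mathbf u=\mathbf w$. The complete proof is inequality (3) together with Section 2.1.

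The rest of the paper is not needed for (2). Section 2.2 shows that the induction also yields the asymptotically optimal constant. Section 3 uses (3) to prove the other principal result of Shalev-Shwartz and Tewari, their Theorem 3 on the SMIDAS algorithm.

### 1.1 Related Work

The known proofs are also elementary, and our potential and one-step inequality come from them. We describe below what is borrowed and what is removed. Numbering refers to arXiv versions where these exist.

#### 1.1.1 Proofs That Average First

Shalev-Shwartz and Tewari (2011) identify the update, by cases, as the minimizer of a model function. They bound the change in squared distance, average the loss and the regularizer separately, and recombine the terms into a potential. They then telescope and appeal to monotonicity of the objective.

Nesterov (2012) treats smooth objectives with separable constraints. Richtárik and Takáč (2014) treat separable regularizers, with bounds that depend on the radius of a level set. Lu and Xiao (2015) obtain the factor $d/(d+T)$ that appears in our Theorem 1, through a composite gradient mapping, three lemmas and two corollaries. Tappenden et al. (2018) condense that argument and extend it to parallel updates. Their Lemma 6 contains our inequality (7) for arbitrary $\mathbf u$, and they deduce descent by setting $\mathbf u=\mathbf w$. We use the same substitution, but need neither the gradient mapping nor an expectation formula for separable functions.

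#### 1.1.2 Proofs That Treat One Coordinate at a Time

A potential bound for a single update appears in Shalev-Shwartz and Tewari (2009), for a different algorithm on $2d$ non-negative weights whose guarantee is twice (2). Wang and Banerjee (2014) use a related bound.

The simplest earlier argument we know that yields (2) is the proof of Theorem 6 of Lee and Wright (2019), specialized to uniform sampling. Their inequalities (45) and (47) combine to give our (6) at $\mathbf u=\mathbf w^\star$. Our proof is simpler in three respects. First, it does without their separate descent lemma (Lemma 4, stated there without proof). Second, one induction on a finite average replaces the conditional expectations, the sum along the trajectory, and the passage from that sum to the last iterate. Third, it has no minimization subproblem or subdifferential, because (3) is read off the update formula. This third saving is particular to ℓ₁, whereas Lee and Wright allow general regularizers and sampling probabilities.

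#### 1.1.3 Sharp Constants

Comparing with a point on the segment from the iterate to the optimum is a familiar device (Nesterov, 2013), and Zamani and Glineur (2023) use moving comparison points for last-iterate bounds. Section 2.2 uses this idea inside our induction. For full gradient methods, the corresponding factor of two is known from Drori and Teboulle (2014) and Taylor et al. (2017). We are not aware of an earlier statement of Proposition 2.

#### 1.1.4 Mirror Descent

The original analysis of SMIDAS and its generalization by Duchi et al. (2010) use Bregman divergences and quote the strong convexity of a squared norm. We work with the dual potential of Nemirovski and Yudin (1983). It requires only a standard second derivative estimate for $p$-norm algorithms (Grove et al., 2001; Gentile, 2003), which we prove in Appendix B. The use of the sign-preserving property of the link function is due to Shalev-Shwartz and Tewari.

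## 2. Stochastic Coordinate Descent

Both algorithms use soft thresholding, $s_\tau(z)=\operatorname{sign}(z)\max\{|z|-\tau,0\}$, where $\operatorname{sign}(0)=0$. This map moves $z$ by at most $\tau$, and by exactly $\tau$ toward zero unless the result is zero. Hence, if $b$ has the same sign as $s_\tau(z)$, then $(s_\tau(z)-z)\,b=-\tau|b|$, and so

$$(s_\tau(z)-z)(b-c)\le\tau|c|-\tau|b|\qquad\text{for all }c\in\mathbb R. \tag{3}$$

> **Algorithm 1** SCD, started at $\mathbf w$
>
> **for** $t=1,2,\dots$
> - draw $j$ uniformly from $\{1,\dots,d\}$, independently of the past
> - compute $g_j=(\nabla C(\mathbf w))_j$
> - set $w_j\leftarrow s_{\lambda/\beta}(w_j-g_j/\beta)$

Let $\mathbf w^j$ be the result of updating coordinate $j$ of $\mathbf w$. Let $V_T(\mathbf w)$ be the expected value of $P$ after $T$ iterations started at $\mathbf w$. Splitting on the first draw gives

$$V_0(\mathbf w)=P(\mathbf w),\qquad V_{T+1}(\mathbf w)=\frac1d\sum_{j=1}^dV_T(\mathbf w^j).$$

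### 2.1 Convergence Guarantee

**Theorem 1** *Let $C$ be convex and differentiable, and suppose that for some $\beta>0$,*

$$C(\mathbf w+\eta\mathbf e^j)\le C(\mathbf w)+\eta(\nabla C(\mathbf w))_j+\frac\beta2\eta^2\qquad\text{for all }\mathbf w,\eta,j, \tag{4}$$

*where $\mathbf e^j$ is the $j$th unit vector. Put $\Psi_{\mathbf u}(\mathbf w)=P(\mathbf w)+\frac\beta2\|\mathbf u-\mathbf w\|_2^2$. Then for all $T\ge0$ and all $\mathbf w,\mathbf u\in\mathbb R^d$,*

$$(d+T)\,V_T(\mathbf w)\le T\,P(\mathbf u)+d\,\Psi_{\mathbf u}(\mathbf w). \tag{5}$$

**Proof** Let $a,b,c$ be the $j$th coordinates of $\mathbf w,\mathbf w^j,\mathbf u$. We apply (4), expand the squares, and apply (3) with $z=a-g_j/\beta$ and $\tau=\lambda/\beta$:

$$\begin{aligned}
\Psi_{\mathbf u}(\mathbf w^j)-\Psi_{\mathbf u}(\mathbf w)
&\le g_j(b-a)+\tfrac\beta2\left[(b-a)^2+(b-c)^2-(a-c)^2\right]+\lambda|b|-\lambda|a|\\
&=g_j(c-a)+\big(g_j+\beta(b-a)\big)(b-c)+\lambda|b|-\lambda|a|\\
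&\le g_j(c-a)+\lambda|c|-\lambda|a|.
\end{aligned} \tag{6}$$

Sum over $j$. Since $\langle\nabla C(\mathbf w),\mathbf u-\mathbf w\rangle\le C(\mathbf u)-C(\mathbf w)$ by convexity,

$$\sum_{j=1}^d\Psi_{\mathbf u}(\mathbf w^j)\le d\,\Psi_{\mathbf u}(\mathbf w)+P(\mathbf u)-P(\mathbf w). \tag{7}$$

For $T=0$, claim (5) is just $P\le\Psi_{\mathbf u}$. Assume it for $T$ and average it over the starting points $\mathbf w^1,\dots,\mathbf w^d$. By (7),

$$(d+T)\,V_{T+1}(\mathbf w)\le(T+1)\,P(\mathbf u)+d\,\Psi_{\mathbf u}(\mathbf w)-P(\mathbf w). \tag{8}$$

At $\mathbf u=\mathbf w$ this says $V_{T+1}(\mathbf w)\le P(\mathbf w)$. Adding that inequality to (8) gives (5) for $T+1$. ■

Taking $\mathbf w=\mathbf 0$ and $\mathbf u=\mathbf w^\star$ in (5), we obtain

$$\mathbb E[P(\mathbf w_T)]-P(\mathbf w^\star)\le\frac d{d+T}\left(\frac\beta2\|\mathbf w^\star\|_2^2+P(\mathbf 0)-P(\mathbf w^\star)\right).$$

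This implies (2), because $d\ge1$ and $P(\mathbf w^\star)\ge0$.

### 2.2 The Optimal Constant

The proof above ends by taking a weighted sum of (8) at $\mathbf u$ and at $\mathbf w$. The right side of (8) is convex in $\mathbf u$, so it is better to evaluate it once, at a point between the two.

**Proposition 2** *Let $n_0=d$ and $n_{T+1}=n_T+\frac{2n_T}{n_T+d}$. Under the assumptions of Theorem 1, for all $T,\mathbf w,\mathbf u$,*

$$V_T(\mathbf w)-P(\mathbf u)\le\frac d{n_T}\big(\Psi_{\mathbf u}(\mathbf w)-P(\mathbf u)\big).$$

*Moreover, $n_T\ge d+T$, and $n_T/T\to2$ as $T\to\infty$ for fixed $d$.*

**Proof** The increments of $n_T$ are at least $1$. Hence $n_T\ge d+T$, and the increments tend to $2$.

The bound is clear for $T=0$. Assume it for $T$, and write $n=n_T$ and $n'=n_{T+1}$. Averaging over $\mathbf w^1,\dots,\mathbf w^d$ and using (7) gives

$$V_{T+1}(\mathbf w)-P(\mathbf w)\le\frac{n-d+1}{n}\big(P(\mathbf u)-P(\mathbf w)\big)+\frac dn\cdot\frac\beta2\|\mathbf u-\mathbf w\|_2^2. \tag{9}$$

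The claim for $T+1$ is (9) with the coefficients $\frac{n-d+1}n$ and $\frac dn$ replaced by $\frac{n'-d}{n'}$ and $\frac d{n'}$.

For $\gamma\in[0,1]$, substituting $\mathbf w+\gamma(\mathbf u-\mathbf w)$ for $\mathbf u$ and using convexity of $P$ multiplies the two coefficients by $\gamma$ and $\gamma^2$. The choice $\gamma=\frac{n(n'-d)}{n'(n-d+1)}>0$ gives the desired first coefficient. It remains to check that $\gamma^2\le n/n'$, which also ensures $\gamma\le1$.

With $\phi(x)=\sqrt x-d/\sqrt x$, this condition reads $\phi(n')\le\phi(n)+1/\sqrt n$. It holds because $\phi$ is concave and $\phi'(n)(n'-n)=1/\sqrt n$. ■

Thus the factor $d/(T+1)$ in (2) can be replaced by $(1+o(1))\,d/(2T)$. Lemma 4 in Appendix A shows that this is asymptotically optimal for SCD in every dimension.

## 3. Sparse Stochastic Mirror Descent

Let $d\ge3$, so that $p=2\ln d>2$. The convex function $F(\theta)=\frac12\|\theta\|_p^2$ has gradient

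$$(\nabla F(\theta))_j=\frac{\operatorname{sign}(\theta_j)\,|\theta_j|^{p-1}}{\|\theta\|_p^{p-2}},\qquad\nabla F(\mathbf 0)=\mathbf 0.$$

In particular, $\nabla F$ preserves the sign of every coordinate. We write $L'$ for a derivative or subgradient of $L$ in its first argument.

> **Algorithm 2** SMIDAS, with step size $\eta>0$ and $\theta_0=\mathbf w_0=\mathbf 0$
>
> **for** $t=0,1,\dots$
> - draw $i$ uniformly from $\{1,\dots,m\}$, independently of the past
> - set $\ell_t=L'(\langle\mathbf w_t,\mathbf x_i\rangle,y_i)$, $\ \mathbf v_t=\ell_t\mathbf x_i$ and $\tilde\theta_t=\theta_t-\eta\mathbf v_t$
> - set $\theta_{t+1}=s_{\eta\lambda}(\tilde\theta_t)$ coordinatewise, and $\mathbf w_{t+1}=\nabla F(\theta_{t+1})$

### 3.1 Convergence Guarantee

**Theorem 3** *Let $\mathbf w_o$ be drawn uniformly from $\mathbf w_0,\dots,\mathbf w_{T-1}$. Put*

$$G=\mathbb E[P(\mathbf w_o)]-P(\mathbf w^\star),\qquad B=\|\mathbf w^\star\|_1,\qquad K=\frac{(p-1)e}2\le3\ln d.$$

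1. *If $|L'|\le\rho$, then $G\le\eta K\rho^2+\frac{B^2}{\eta T}$. When $B>0$, the choice $\eta=\frac B{\rho\sqrt{KT}}$ gives*
$$G\le\rho B\sqrt{\frac{12\ln d}T}.$$

2. *If $|L'|^2\le\rho L$ and $\eta K\rho<1$, then*
$$G\le\frac{\eta K\rho\,P(\mathbf 0)+B^2/(\eta T)}{1-\eta K\rho}.$$
*When $B>0$, the choice $\eta=\frac{B^2(S-1)}{P(\mathbf 0)T}$, with $S=\sqrt{1+\frac{P(\mathbf 0)T}{K\rho B^2}}$, gives*
$$G\le2B\sqrt{\frac{3\rho P(\mathbf 0)\ln d}T}+\frac{12\rho B^2\ln d}T.$$

**Proof** Let $\Phi(\theta)=F(\theta)-\langle\theta,\mathbf w^\star\rangle$. This function is convex, with $\Phi(\theta_0)=0$ and $\nabla\Phi(\theta_t)=\mathbf w_t-\mathbf w^\star$. Also, $\Phi(\theta)\ge\frac12\|\theta\|_p^2-B\|\theta\|_p\ge-B^2/2$.

For the gradient step, Lemma 5 in Appendix B and $\|\mathbf x_i\|_p^2\le d^{2/p}=e$ give

$$\Phi(\tilde\theta_t)-\Phi(\theta_t)\le-\eta\langle\mathbf v_t,\mathbf w_t-\mathbf w^\star\rangle+\eta^2K\ell_t^2.$$

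For the thresholding step, convexity of $\Phi$ and (3) in each coordinate give

$$\Phi(\theta_{t+1})-\Phi(\tilde\theta_t)\le\langle\theta_{t+1}-\tilde\theta_t,\mathbf w_{t+1}-\mathbf w^\star\rangle\le\eta\lambda\big(B-\|\mathbf w_{t+1}\|_1\big).$$

Add these inequalities for $t=0,\dots,T-1$ and take expectations. Convexity of $L$ gives $\mathbb E\langle\mathbf v_t,\mathbf w_t-\mathbf w^\star\rangle\ge\mathbb E[C(\mathbf w_t)]-C(\mathbf w^\star)$. Since $\mathbf w_0=\mathbf 0$, we have $\sum_t\|\mathbf w_{t+1}\|_1\ge\sum_t\|\mathbf w_t\|_1$. Dividing by $\eta T$ therefore yields

$$G\le\frac{B^2}{2\eta T}+\eta KM,\qquad M=\frac1T\sum_{t=0}^{T-1}\mathbb E[\ell_t^2]. \tag{10}$$

In case 1 we have $M\le\rho^2$, which gives the first bound. For the stated $\eta$, that bound equals $2\rho B\sqrt{K/T}$.

In case 2 we have $M\le\rho\,\mathbb E[C(\mathbf w_o)]\le\rho(G+P(\mathbf 0))$, and solving (10) for $G$ gives the first bound. To evaluate it at the stated $\eta$, put $D=K\rho B^2/T$. Then

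$$P(\mathbf 0)=D(S^2-1),\qquad\eta K\rho=\frac1{S+1}<1,\qquad\frac{B^2}{\eta T}=D(S+1).$$

The bound thus equals $2D(S+1)\le2\sqrt{DP(\mathbf 0)}+4D$. In both cases, $K\le3\ln d$ finishes the proof. ■

These are the step sizes and bounds of Shalev-Shwartz and Tewari (2011, Theorem 3), with the square root term of the last bound halved.

The side conditions are implicit in their statement. The tuned step sizes are positive only if $B>0$, and the denominator is positive only if $\eta K\rho<1$. For $d=1$ we would have $p=0$, and for $d=2$ the statement fails. To see this, take $m=1$, $\mathbf x_1=(1,1)$, $L(a,y)=|a-y|$, $y_1=\lambda=0.1$, $\eta=\rho=1$ and $T=2$. Then $\langle\mathbf w_1,\mathbf x_1\rangle=0.9e$, so $G>1.1$. However, $B\le P(\mathbf 0)/\lambda=1$, so the first bound is below $1.03$.

## Appendix A.

**Lemma 4** *Let $T\ge2d$ and $R=2T/d$. There is a problem of the form (1), satisfying (4), on which*

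$$V_T(\mathbf 0)-P(\mathbf w^\star)\ge\frac{R-3}{(R+1)^2}\,\Psi_{\mathbf w^\star}(\mathbf 0).$$

*For fixed $d$, the factor on the right is $(1-o(1))\,d/(2T)$.*

**Proof** Let $h(z)=z^2/2$ for $|z|\le2$, and $h(z)=2|z|-2$ otherwise. Take $m=1$, $\mathbf x_1=\mathbf e^1$, $y_1=R$, $L(a,y)=h(a-y)$ and $\lambda=\beta=1$. Condition (4) holds because $h'$ is $1$-Lipschitz. The minimizer is $\mathbf w^\star=(R-1)\mathbf e^1$, and

$$P(\mathbf w^\star)=R-\tfrac12,\qquad\Psi_{\mathbf w^\star}(\mathbf 0)=2R-2+\tfrac12(R-1)^2\le\tfrac12(R+1)^2.$$

Since $|h'|\le2$, an update of the first coordinate increases $|w_1|$ by at most $1$. After $T$ iterations, therefore, $\mathbb E|w_1|\le T/d=R/2$. From $h(z)\ge2|z|-2$ we get $P(\mathbf w)\ge2R-2-|w_1|$ for all $\mathbf w$. Hence $V_T(\mathbf 0)-P(\mathbf w^\star)\ge(R-3)/2$. ■

## Appendix B.

**Lemma 5** *Let $p>2$ and $F=\frac12\|\cdot\|_p^2$. For all $\theta,\mathbf z\in\mathbb R^d$,*

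$$F(\theta+\mathbf z)\le F(\theta)+\langle\nabla F(\theta),\mathbf z\rangle+\frac{p-1}2\|\mathbf z\|_p^2.$$

**Proof** Put $f(s)=F(\theta+s\mathbf z)$. By Taylor's theorem, it suffices to show that $f''\le(p-1)\|\mathbf z\|_p^2$.

If $\theta+s\mathbf z$ vanishes for some real $s$, then $f$ is a quadratic with $f''=\|\mathbf z\|_p^2$. Otherwise $f$ is twice continuously differentiable, and with $\mathbf y=\theta+s\mathbf z$,

$$f''(s)=(p-1)\|\mathbf y\|_p^{2-p}\sum_j|y_j|^{p-2}z_j^2-(p-2)\|\mathbf y\|_p^{2-2p}\Big(\sum_j\operatorname{sign}(y_j)|y_j|^{p-1}z_j\Big)^2.$$

The subtracted term is non-negative. Hölder's inequality with exponents $p/(p-2)$ and $p/2$ bounds the first sum by $\|\mathbf y\|_p^{p-2}\|\mathbf z\|_p^2$. ■
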